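# Row sufficient matrices and generic global invertibility of the generalized Fischer–Burmeister operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the unsmoothed generalized Fischer–Burmeister operator of a mixed complementarity problem (MCP) without free variables is one-to-one on the whole space. For $F(x)=Mx+q$ and any $p>1$, this happens for almost every $q$ if and only if $M$ is row sufficient. In that case, for all $q$ outside finitely many hyperplanes, every generalized Jacobian at every point is nonsingular, and the operator is a homeomorphism onto an explicit open set. The same conclusion holds for $F+q$ and almost every $q$ when $F$ is monotone and of class $C^n$. The range is convex if no variable has two finite bounds, but can fail to be star-shaped about the origin otherwise. As an application, the damped Newton method, with no smoothing, regularization or gradient steps, converges superlinearly from every starting point on feasible row sufficient linear complementarity problems with generic $q$.

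*Keywords:* Mixed complementarity problem; Generalized FB function; Row sufficient matrix; Global homeomorphism

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $-\infty\le l_i<u_i\le+\infty$. The mixed complementarity problem (MCP) asks for $x\in[l,u]$ with
$$x_i<u_i\ \Longrightarrow\ F_i(x)\ge0,\qquad x_i>l_i\ \Longrightarrow\ F_i(x)\le0 \qquad (i=1,\dots,n).$$
When $F(x)=Mx+q$, $l_i=0$ and $u_i=+\infty$, it is the linear complementarity problem (LCP). The LCP contains the optimality conditions of linear and convex quadratic programs; see [1,2].

Chen, Pan and Lin [3] rewrite the MCP as an equation $\Phi(x)=0$ by means of the generalized Fischer–Burmeister (FB) function
$$\phi(a,b):=\|(a,b)\|_p-(a+b),\qquad p>1.$$
For two-sided bounds they nest $\phi$ inside itself, as Billups [4] did for $p=2$. They then replace $\|(a,b)\|_p$ by $\|(a,b,\varepsilon)\|_p$ and apply the smoothing Newton method of [5]. Their Lemma 4.1 states that, without free variables, the smoothed Jacobian is nonsingular everywhere if and only if $F$ is a $P_0$-function. It is natural to ask what becomes of this equivalence at $\varepsilon=0$. For which problems is $\Phi$ itself nonsingular everywhere, or globally invertible, and what is then its range?

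The expected answer involves $P$-matrices. They govern the invertibility of the minimum map [6], and the unsmoothed FB Newton method is known to converge globally for uniform $P$-functions [7]. On monotone problems, existing methods guard against singular Newton equations by perturbation [8], gradient steps [9,10] or smoothing [3,5,11].

In this paper we show that, for generic data, the answer is the much larger class of row sufficient matrices of Cottle, Pang and Venkateswaran [12]. We assume throughout that **every variable has at least one finite bound**. The results are as follows.

- For $F(x)=Mx+q$, the operator $\Phi$ is injective for almost every $q$ if and only if $M$ is row sufficient. The same condition characterizes, for almost every $q$, the nonsingularity of all Newton matrices at all points (Theorem 3.2).
- Under a transversality condition that is generic for $C^n$ maps, we determine the range of $\Phi$ for row sufficient affine maps and for monotone maps (Theorem 3.1). For a row sufficient LCP it is the open convex polyhedron
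$$\{c\mid x+c>0,\ Mx+q+c>0\ \text{ for some }x\},$$
whatever the value of $p$.
- The algorithm of [3], run with $\varepsilon=0$, solves every feasible row sufficient LCP satisfying that condition from every starting point (Theorem 4.1). This covers generic solvable linear programs in inequality form, although their merit functions have unbounded level sets.

The closest earlier results that we know are the homeomorphism theorems for interior-point mappings of Kojima, Mizuno and Noma [13] and Monteiro and Pang [14], and their smoothing analogue by Hotta and Yoshise [11]. Those theorems obtain invertibility where the complementarity products or the smoothing parameters are positive. Here $\Phi$ is inverted on all of $\mathbb R^n$, including its kinks and the solution. Sard's theorem was used for complementarity problems by Saigal and Simon [15] to obtain regularity at solutions, whereas we need regularity at every point. To our knowledge, the characterization of row sufficiency in Theorem 3.2 is new.

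Section 2 collects the tools, Section 3 studies the operator, and Section 4 treats the algorithm. The examples in Section 5 mark the limits of the results. One of them shows that the "only if" part of [3, Lemma 4.1] fails for an individual $F$.

Throughout, $p>1$ is fixed and omitted from the notation. For index sets $S,T$, the complement of $S$ is $S^c$, and $M_{ST}$ is the submatrix with rows in $S$ and columns in $T$. The symbol $\partial$ denotes Clarke's generalized gradient or Jacobian.

## 2. Preliminary

**Definition 2.1.** A matrix $M\in\mathbb R^{n\times n}$ is

(a) a *$P_0$-matrix* if all its principal minors are nonnegative;

(b) *row sufficient* if $y_i(M^Ty)_i\le0$ for all $i$ implies $y_i(M^Ty)_i=0$ for all $i$.

Condition (a) holds if and only if every $z\neq0$ has an index with $z_i\ne0$ and $z_i(Mz)_i\ge0$. Positive semidefinite matrices, symmetric or not, are row sufficient, and row sufficient matrices are $P_0$; see [1]. Row sufficiency is preserved by $M\mapsto SMS$ when $S$ is diagonal with entries $\pm1$. For diagonal $D_a,D_b$ we use the expansion
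$$\det(D_a+D_bM)=\sum_{T}\det M_{TT}\prod_{i\in T}(D_b)_{ii}\prod_{i\notin T}(D_a)_{ii},\tag{1}$$
where the empty minor is $1$.

**Lemma 2.1.** *The following known results hold.*

(a) ([16, Theorem 7.1.1]) *If $G:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz and every element of $\partial G(x)$ is nonsingular, then $G$ is a bi-Lipschitz homeomorphism between neighborhoods of $x$ and $G(x)$.*

(b) ([17]) *The critical values of a $C^r$ map from an open subset of $\mathbb R^m$ to $\mathbb R^k$ form a null set if $r\ge\max\{1,m-k+1\}$.*

(c) ([18]) *A continuous injection of a connected open subset of $\mathbb R^n$ into $\mathbb R^n$ is open. Its local degree is constant and equal to $\pm1$. This degree is the sign of the Jacobian determinant wherever that determinant exists and is nonzero.*

(d) ([19]) *If $F'(x)$ is a $P_0$-matrix for all $x\in\mathbb R^n$, then any $x\ne x'$ have an index with $x_i\ne x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$.*

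**Lemma 2.2.** *The function $\phi$ is symmetric, convex, nonincreasing in each argument, and $C^1$ away from the origin. Moreover:*

(a) *Every $(\xi,\zeta)\in\partial\phi(a,b)$ has $\xi,\zeta\le0$. If $\xi=0$, then $\zeta=-1$, $a\ge0$ and $b=0$.*

(b) *$\phi(a,b)\ge\max\{-a,-b\}$, and $\phi(a,b)\le(2^{1/p}-2)\min\{a,b\}$ when $a,b\ge0$.*

(c) *$\phi(a,b)\to-b$ as $a\to+\infty$, uniformly for bounded $b$.*

**Proof.** The subgradients are the pairs $(\xi'-1,\zeta'-1)$ with $(\xi',\zeta')$ in the dual unit ball and $\xi'a+\zeta'b=\|(a,b)\|_p$. If $\xi'=1$, then $\zeta'=0$ and $a=\|(a,b)\|_p$. This gives (a) and the monotonicity. Part (b) follows from $\|(a,b)\|_p\ge\max\{a,b\}$ and from comparison with $\phi(m,m)$, where $m=\min\{a,b\}$. Part (c) follows from $0\le\|(a,b)\|_p-a\le|b|^p/(pa^{p-1})$ for $a>0$. □

The conclusion of the next lemma is a defining condition of Eaves' matrix class $L$. Adler, Cottle and Verma [20] proved that sufficient matrices belong to that class. We give a short proof of the form that we need.

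**Lemma 2.3.** *Let $M$ be row sufficient, and let $J\neq\emptyset$ and $K$ be disjoint index sets. Suppose that some $d$ satisfies*
$$d_J>0,\qquad d_{J^c}=0,\qquad (Md)_K>0,\qquad (Md)_{K^c}=0.$$
*Then there is a nonzero $y\ge0$, supported in $J$, such that $M^Ty\le0$ is supported in $K$.*

**Proof.** Let $C=(J\cup K)^c$. Consider the system
$$(Mv)_J<0,\qquad v_K\le0,\qquad (v+Mv)_C=0.$$
If $v$ solves it, so does $v'=v+td$. For large $t$ we have $v'_J>0$ and $(Mv')_K>0$. Then $v_i'(Mv')_i<0$ whenever $v_i'\ne0$, contrary to the $P_0$ property. Hence the system has no solution.

By Motzkin's theorem of the alternative, there is $w$ with $0\ne w_J\ge0$ and $w_K\ge0$ such that $y:=(w_J,0_K,w_C)$ satisfies $M^Ty=-(0_J,w_K,w_C)$. The products $y_i(M^Ty)_i$ vanish on $J\cup K$ and equal $-w_i^2$ on $C$. Row sufficiency gives $w_C=0$. □

## 3. The operator and its properties

Let $I_l$, $I_u$ and $I_{lu}$ contain the indices with only a lower bound, only an upper bound, and both bounds, respectively. The operator of [3] is $\Phi_i(x):=g_i(x_i,F_i(x))$, where
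$$g_i(a,b):=\begin{cases}\phi(a-l_i,b)&\text{if } i\in I_l,\\ -\phi(u_i-a,-b)&\text{if } i\in I_u,\\ \phi\big(a-l_i,\phi(u_i-a,-b)\big)&\text{if } i\in I_{lu}.\end{cases}$$
Each $g_i$ is nonincreasing in both arguments, and $\Phi_i(x)=0$ if and only if the $i$th condition of the MCP holds. We call $(l_i,0)$ and $(u_i,0)$, when finite, the *corners* of $g_i$. The *Newton matrices* at $x$ form the set
$$\mathcal D(x):=\big\{D_a+D_bF'(x)\ \big|\ D_a,D_b\text{ diagonal},\ ((D_a)_{ii},(D_b)_{ii})\in\partial g_i(x_i,F_i(x))\big\}.$$
This set is convex and compact, and depends upper semicontinuously on $x$. It contains $\partial\Phi(x)$ by the chain rule.

**Lemma 3.1.** *Each $g_i$ is $C^1$ away from its corners, and the following hold.*

(a) *Every $(\xi,\zeta)\in\partial g_i(a,b)$ is nonpositive and nonzero. If $\xi=0$, then $g_i(a,b)=0$ and $b=0$. If $\zeta=0$, then $g_i(a,b)=0$ and $a\in\{l_i,u_i\}$.*

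(b) *The gradient is $(0,-1)$ at $(a,0)$ when $l_i<a<u_i$. It is $(-1,0)$ at $(l_i,b)$ when $b>0$, and at $(u_i,b)$ when $b<0$. At a corner, $\partial g_i$ contains both vectors.*

(c) *Every $r\in(0,\infty)$ equals $\partial_ag_i/\partial_bg_i$ at some point that is not a corner.*

**Proof.** For $i\in I_l\cup I_u$, parts (a) and (b) follow from Lemma 2.2. Let $i\in I_{lu}$. The outer copy of $\phi$ is evaluated at the origin only at $(l_i,0)$, and the inner copy only at $(u_i,0)$. The chain rule therefore gives
$$(\xi,\zeta)=(\xi_1-\zeta_1\xi_2,\ -\zeta_1\zeta_2),$$
where $(\xi_1,\zeta_1)$ and $(\xi_2,\zeta_2)$ are subgradients of the outer and inner copies. Both entries are nonpositive.

If $\xi=0$, then successively $\xi_1=0$, $\zeta_1=-1$, $\xi_2=0$ and $\zeta_2=-1$. Hence $\zeta=-1$, $g_i=0$ and $b=0$. If $\zeta=0$, then either $\zeta_1=0$, which gives $a=l_i$, or $\zeta_2=0$, which gives $a=u_i$ and $b\le0$. In both cases $g_i=0$.

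Part (b) follows by substitution and the closedness of $\partial g_i$. For (c), the ratio is a continuous map into $[0,\infty]$ on the plane with the corners removed. That set is connected, and the ratio takes the values $0$ and $\infty$ there by (b). □

Define
$$B(x):=\{i\mid\Phi_i(x)=0,\ F_i(x)=0\},\qquad N(x):=\{i\mid\Phi_i(x)=0,\ x_i\in\{l_i,u_i\}\}.$$

**Definition 3.1.** The MCP is *transversal at $x$* if $F'(x)_{BN^c}$ has linearly independent rows for all disjoint $B\subseteq B(x)$ and $N\subseteq N(x)$. It is *transversal* if this holds at every $x\in\mathbb R^n$.

This condition does not depend on $p$.

**Proposition 3.1.** *Let $F'(x)$ be row sufficient. Then all matrices in $\mathcal D(x)$ are nonsingular if and only if the MCP is transversal at $x$.*

**Proof.** Write $M=F'(x)$. Assume transversality, and let $w^T(D_a+D_bM)=0$ for a Newton matrix. Put
$$B=\{i\mid(D_a)_{ii}=0\},\qquad N=\{i\mid(D_b)_{ii}=0\}.$$
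By Lemma 3.1(a), these are disjoint subsets of $B(x)$ and $N(x)$, respectively. The vector $y=D_bw$ satisfies $M^Ty=-D_aw$, so
$$y_i(M^Ty)_i=-(D_a)_{ii}(D_b)_{ii}w_i^2\le0.$$
Row sufficiency gives $w_i=0$ outside $B\cup N$. Thus $y$ is supported in $B$, and $M^Ty$ in $N$. This means $y_B^TM_{BN^c}=0$, and so $y=0$. Then $D_aw=D_bw=0$, which yields $w=0$.

Conversely, take disjoint $B\subseteq B(x)$ and $N\subseteq N(x)$. By Lemma 3.1(b), some Newton matrix has rows $-F_i'(x)$ for $i\in B$ and $-e_i^T$ for $i\in N$. If these rows are independent, so are the rows of $M_{BN^c}$. □

**Proposition 3.2.** *If $F$ is of class $C^n$, then the MCP for $F+q$ is transversal for almost every $q$. If $F$ is affine, the exceptional $q$ lie in finitely many hyperplanes.*

**Proof.** Suppose that transversality fails for a pair $B,N$. Then $B\ne\emptyset$, and $-q_B$ is a critical value of $F_B$ restricted to an affine space on which each $x_i$, $i\in N$, is fixed at a bound. There are finitely many such restrictions, and Lemma 2.1(b) applies to each of them. The critical values of an affine map lie in a proper affine subspace. □

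We next describe the range. Define $\underline g_i(a,b)$ and $\overline g_i(a,b)$ by the following table.

| | $\underline g_i(a,b)$ | $\overline g_i(a,b)$ |
|---|---|---|
| $i\in I_l$ | $\max\{l_i-a,\,-b\}$ | $+\infty$ |
| $i\in I_u$ | $-\infty$ | $\min\{u_i-a,\,-b\}$ |
| $i\in I_{lu}$ | $l_i-a$ | $\phi(a-l_i,\,a-u_i)$ |

Lemma 2.2 gives $\underline g_i\le g_i\le\overline g_i$. Also $\underline g_i<\overline g_i$, since for $i\in I_{lu}$ their difference is $\|(a-l_i,a-u_i)\|_p-(a-u_i)>0$. We say that $(\bar x,\bar s)$ *brackets* $c\in\mathbb R^n$ if
$$\underline g_i(\bar x_i,\bar s_i)<c_i<\overline g_i(\bar x_i,\bar s_i)\quad\text{for all }i,$$
and we set
$$\Omega:=\{c\mid (\bar x,F(\bar x))\text{ brackets }c\text{ for some }\bar x\in\mathbb R^n\}.$$
This set is open. It is also connected, because the set of pairs $(\bar x,c)$ in its definition has convex fibers over $\bar x$ and a continuous section. The next lemma is proved in the Appendix.

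**Lemma 3.2.** *Suppose that $(\bar x,\bar s)$ brackets $c$, that $\Phi(x^k)\to c$, and that $\|x^k\|\to\infty$. Put $z^k=x^k-\bar x$ and $w^k=F(x^k)-\bar s$. Along a subsequence, the indices split into sets $J,K,C$, with $\emptyset\ne J\subseteq I_l\cup I_u$, such that:*

(a) *for $i\in J$, $z_i^k\to\pm\infty$ and $w_i^k$ has a finite nonzero limit of the opposite sign;*

(b) *for $i\in K$, $w_i^k\to\pm\infty$ and $z_i^k$ has a finite nonzero limit of the opposite sign;*

(c) *for $i\in C$, both sequences converge.*

*In particular, $\langle z^k,w^k\rangle\to-\infty$ along this subsequence.*

**Theorem 3.1.** *Suppose that $F'(x)$ is row sufficient for every $x$ and that the MCP is transversal. Then $\Phi$ is a locally bi-Lipschitz homeomorphism of $\mathbb R^n$ onto an open subset of $\Omega$. Its range is all of $\Omega$ in each of the following cases:*

(a) *$F$ is affine;*

(b) *$F$ is monotone;*

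(c) *all bounds are finite, in which case $\Omega=\mathbb R^n$.*

*If $I_{lu}=\emptyset$ in case (a) or (b), then $\Omega$ is convex and independent of $p$.*

**Proof.** *Step 1: $\Phi$ is injective.* We use the weak univalence argument of Gowda and Sznajder [21]. By Proposition 3.1 and Lemma 2.1(a), $\Phi$ is a local bi-Lipschitz homeomorphism.

For $\delta>0$, the map $\Phi_\delta(x)=\Phi(x)-\delta x$ is injective. Indeed, let $x\ne x'$. After exchanging the two points if necessary, Lemma 2.1(d) gives an index with $x_i>x_i'$ and $F_i(x)\ge F_i(x')$. The $i$th component of $\Phi_\delta$ is then smaller at $x$ than at $x'$.

Suppose that $\Phi(x)=\Phi(x')=c$ with $x\ne x'$. On small disjoint balls about these points, $\Phi$ has degree $\pm1$ at $c$. For small $\delta$, the map $\Phi_\delta$ therefore takes the value $c$ in both balls, a contradiction.

*Step 2: the range lies in $\Omega$.* Let $c=\Phi(x)$. Put $\eta_i=-1$ if $c_i=\underline g_i(x_i,F_i(x))$, put $\eta_i=1$ if $c_i=\overline g_i(x_i,F_i(x))$, and put $\eta_i=0$ otherwise. For small $\delta>0$, the point $x'=\Phi^{-1}(c+\delta\eta)$ exists and is close to $x$.

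The bracketing inequalities for $c$ that are strict at $x$ remain strict at $x'$. If $\eta_i=-1$, then $\underline g_i(x_i',F_i(x'))\le c_i-\delta<c_i$, and the case $\eta_i=1$ is symmetric. Thus $(x',F(x'))$ brackets $c$.

*Step 3: the range is $\Omega$.* The range is open and $\Omega$ is connected, so it suffices to prove that the range is closed in $\Omega$. For this we exclude sequences with $\|x^k\|\to\infty$ and $\Phi(x^k)\to c\in\Omega$. Apply Lemma 3.2 to such a sequence, with $\bar s=F(\bar x)$.

In case (b), the limit $\langle z^k,w^k\rangle\to-\infty$ contradicts monotonicity. In case (c), the set $J$ cannot be nonempty. Moreover, in case (c) any $c$ is bracketed by taking each $\bar x_i$ slightly larger than $l_i-c_i$, so $\Omega=\mathbb R^n$.

In case (a), $w^k=Mz^k$ with $M=F'$. After replacing $M$ by a suitable $SMS$, we may assume that the components of $z^k_J$ and $w^k_K$ tend to $+\infty$. Then $w_J^k<0$ and $z_K^k<0$ for large $k$.

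The linear map $z\mapsto(z_{J^c},(Mz)_{K^c})$ is bounded along $z^k$, so $z^k$ stays within a bounded distance of its kernel. For large $k$, the projection $d$ of $z^k$ onto that kernel satisfies the hypotheses of Lemma 2.3. The resulting $y$ gives the contradiction
$$0>y^Tw^k=(M^Ty)^Tz^k\ge0.$$

*Step 4: convexity.* Let $I_{lu}=\emptyset$. The bracketing conditions are then strict linear inequalities in $(\bar x,\bar s,c)$ that do not involve $p$. This settles case (a).

In case (b), let $(x^j,s^j)$ bracket $c^j$ for $j=0,1$, where $s^j=F(x^j)$. The convex combination $(x^t,s^t)$ brackets the corresponding combination $c^t$. For every $x$, monotonicity gives
$$\langle x-x^t,F(x)-s^t\rangle\ge-t(1-t)\langle x^0-x^1,s^0-s^1\rangle .$$
By Lemma 3.2, no $c^t$ is a limit of values of $\Phi$ along a sequence tending to infinity. The set of $t\in[0,1]$ for which $c^t$ is in the range is therefore closed. It is also open and contains $0$, so it equals $[0,1]$. □

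In particular, if the MCP is solvable and the range is convex, the *Newton path* $t\mapsto\Phi^{-1}(t\Phi(x^0))$, $0\le t\le1$, is a Lipschitz arc joining the solution to any given $x^0$. By Proposition 3.2, case (b) applies to $F+q$ for almost every $q$ whenever $F$ is monotone and of class $C^n$.

We now show that row sufficiency is exactly the right hypothesis. Let $\Psi(\cdot,\varepsilon)$ be the smoothed operator of [3], obtained by replacing each $\|(a,b)\|_p$ by $\|(a,b,\varepsilon)\|_p$.

**Theorem 3.2.** *Fix $p>1$ and bounds $l,u$ without free variables, and let $F(x)=Mx+q$. The following are equivalent.*

(a) *$M$ is row sufficient.*

(b) *For almost every $q$, all Newton matrices at all points are nonsingular.*

(c) *For almost every $q$, $\Phi$ is injective.*

(d) *For all $q$ outside finitely many hyperplanes, $\Phi$ is a locally bi-Lipschitz homeomorphism of $\mathbb R^n$ onto $\Omega$.*

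*If (a) fails, there is a nonempty open set of $q$ for which $\Phi$ is not injective and has a singular Newton matrix.*

*Furthermore, $M$ is a $P_0$-matrix if and only if, for almost every $q$, the Jacobian of $\Psi(\cdot,\varepsilon)$ is nonsingular at all points for all $\varepsilon>0$.*

**Proof.** Propositions 3.1 and 3.2 and Theorem 3.1 show that (a) implies (b) and (d). Clearly (d) implies (c). Assume now that (a) fails. Note that any prescribed values of $x$ and $F(x)$ can be realized by a choice of $q$.

*Case 1: $M$ is a $P_0$-matrix.* Among the vectors $y$ for which all products $y_i(M^Ty)_i$ are nonpositive and at least one is negative, choose one with minimal support. Put
$$C=\{i\mid y_i(M^Ty)_i<0\},\qquad B=\{i\notin C\mid y_i\ne0\},\qquad N=(B\cup C)^c.$$
The rows of $M_{BN^c}$ are independent. Otherwise there is $y'\ne0$, supported in $B$, with $(M^Ty')_{N^c}=0$. Then $y-ty'$ has the same products as $y$, and has smaller support for a suitable $t$.

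Let $R$ be diagonal, with $R_{ii}=-(M^Ty)_i/y_i>0$ on $C$ and zeros elsewhere. The matrix $(R+M)_{N^cN^c}$ has the left null vector $y_{N^c}$. Expand its determinant by (1). Every term is nonnegative, so
$$\det M_{TT}=0\quad\text{whenever }B\subseteq T\subseteq B\cup C.\tag{2}$$

Choose $\bar x$ and $\bar q$ as follows. For $i\in B\cup C$, take $l_i<\bar x_i<u_i$ and $F_i(\bar x)=0$. For $i\in N$, take either $\bar x_i=l_i$ and $F_i(\bar x)>0$, or $\bar x_i=u_i$ and $F_i(\bar x)<0$. By the independence just proved, for every $q$ near $\bar q$ the affine space
$$A_q=\{x\mid x_N=\bar x_N,\ (Mx+q)_B=0\}$$
has dimension $|C|\ge1$ and passes close to $\bar x$.

Let $W$ be a small relatively open piece of $A_q$ near $\bar x$. Then $\Phi$ is $C^1$ near $W$, and $\Phi_{B\cup N}=0$ on $W$. On $W$ we also have $(D_a)_{ii}=0$ for $i\in B$ and $(D_b)_{ii}=0$ for $i\in N$. By (1) and (2), $\Phi'$ is singular throughout $W$.

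A null vector $z$ of $\Phi'$ satisfies $z_N=0$ and $(Mz)_B=0$, so it is tangent to $A_q$. Hence every point of $W$ is critical for $\Phi_C:W\to\mathbb R^{|C|}$. The image of this map is null by Lemma 2.1(b), so the map is not injective by Lemma 2.1(c). Neither is $\Phi$.

*Case 2: $M$ is not a $P_0$-matrix.* By (1), the polynomial $f(r)=\det(\operatorname{diag}(r)+M)$ takes both signs for $r>0$. Pass from a generic point with $f<0$ to a generic point with $f>0$ by changing one coordinate at a time. At some step the sign changes. We obtain an index $j$ and numbers $r_i>0$, $i\ne j$, for which
$$f=\alpha r_j+\beta\qquad\text{with}\quad\alpha\beta<0.$$
There is a vector $z$ with $z_j(Mz)_j<0$. Otherwise the $j$th row of $M$ is $\mu e_j^T$ with $\mu\ge0$, and then $\beta=\mu\alpha$.

Choose $(x,\bar s)$ so that $(x_j,\bar s_j)$ is a corner of $g_j$ and, for $i\ne j$, the point $(x_i,\bar s_i)$ realizes the ratio $r_i$ as in Lemma 3.1(c). Replace $z$ by $-z$ if necessary, so that $x_j+\delta z_j\in(l_j,u_j)$ for small $\delta>0$. Choose $q$ with
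$$F(x)=\bar s-\delta(Mz)_je_j,$$
and put $x'=x+\delta z$. By Lemma 3.1(b), the gradient of $g_j$ is $(-1,0)$ at $(x_j,F_j(x))$ and $(0,-1)$ at $(x_j',F_j(x'))$. Hence there is $\kappa\ne0$, independent of $\delta$, such that
$$\det\Phi'(x)=\kappa\alpha,\qquad\det\Phi'(x')\to\kappa\beta\quad\text{as }\delta\downarrow0.$$
For a fixed small $\delta$ these determinants have opposite signs. No corner is involved at $x$ or $x'$, so this persists on an open set of $q$.

For such $q$, Lemma 2.1(c) shows that $\Phi$ is not injective. Since $\mathcal D$ is upper semicontinuous with convex compact values, the determinants of the Newton matrices along $[x,x']$ form an interval. One of them is therefore zero. This completes the proof of the equivalences.

In Case 2, the Jacobian determinants of $\Psi(\cdot,\varepsilon)$ at $x$ and $x'$ also have opposite signs for small $\varepsilon$, so the determinant vanishes in between. Conversely, the smoothed Jacobian has the form $D_a+D_bM$ with negative diagonal entries in $D_a$ and $D_b$ [3, Proposition 3.2]. By (1) it is nonsingular when $M$ is $P_0$. □

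## 4. Newton algorithm and convergence results

Let $\Theta(x):=\frac12\|\Phi(x)\|^2$. Each $g_i$ is Lipschitz, is $C^1$ away from its corners, and vanishes at them. Therefore $\Theta$ is $C^1$, with $\nabla\Theta(x)=V^T\Phi(x)$ for every $V\in\mathcal D(x)$. Setting $\varepsilon=0$ in the algorithm of [3] gives the following method.

**Algorithm 4.1** (*Damped Newton algorithm*).

(S.0) Choose $x^0\in\mathbb R^n$, $\rho\in(0,1)$ and $\sigma\in(0,1/2)$. Set $k:=0$.

(S.1) If $\Phi(x^k)=0$, stop. Otherwise choose any $V_k\in\mathcal D(x^k)$ and solve $V_kd^k=-\Phi(x^k)$.

(S.2) Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with $\Theta(x^k+td^k)\le(1-2\sigma t)\Theta(x^k)$.

(S.3) Set $x^{k+1}:=x^k+t_kd^k$ and $k:=k+1$, and return to (S.1).

An LCP is *feasible* if some $x\ge0$ satisfies $Mx+q\ge0$.

**Lemma 4.1.** *For a feasible transversal LCP with a row sufficient matrix, $0\in\Omega$.*

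**Proof.** Otherwise no $x>0$ satisfies $Mx+q>0$. By Gordan's theorem, there is a nonzero $y\ge0$ with $M^Ty\le0$ and $q^Ty\le0$. By row sufficiency, the supports $B$ of $y$ and $N$ of $M^Ty$ are disjoint. At a feasible $x$,
$$0\le y^T(Mx+q)=(M^Ty)^Tx+q^Ty\le0.$$
Hence $F_B(x)=0$ and $x_N=0$, so $B\subseteq B(x)$ and $N\subseteq N(x)$. The equation $y_B^TM_{BN^c}=0$ now contradicts transversality. □

**Theorem 4.1.** *Suppose that $F'(x)$ is row sufficient for every $x$ and that the MCP is transversal. Assume also that either*

(a) *all bounds are finite, or*

(b) *the problem is a feasible LCP.*

*Then the MCP has a unique solution $x^*$, and Algorithm 4.1 is well defined from every starting point. It either stops at $x^*$ or converges to $x^*$ Q-superlinearly, with $t_k=1$ eventually.*

**Proof.** Theorem 3.1 and Lemma 4.1 give $x^*=\Phi^{-1}(0)$. Proposition 3.1 makes (S.1) well defined. Step (S.2) terminates because $\nabla\Theta(x^k)^Td^k=-2\Theta(x^k)$.

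We first prove that the iterates are bounded. In case (a), this holds because $\Phi$ is a homeomorphism onto $\mathbb R^n$ and $\|\Phi(x^k)\|$ decreases. In case (b), each $\Phi_i$ is convex, and the $i$th row of $V_k$ is a subgradient at $x^k$. Therefore, componentwise,
$$\Phi(x^{k+1})\ge\Phi(x^k)+t_kV_kd^k=(1-t_k)\Phi(x^k).$$
With $c^0=\Phi(x^0)$, all the vectors $\Phi(x^k)$ thus lie in the compact set
$$\mathcal K=\{c\mid\|c\|\le\|c^0\|,\ c\ge\theta c^0\text{ for some }\theta\in[0,1]\}.$$
The set $\Omega$ is convex and contains $0$ and $c^0$. For an LCP it is also stable under adding nonnegative vectors. Hence $\mathcal K\subseteq\Omega$, and the iterates lie in the compact set $\Phi^{-1}(\mathcal K)$.

The rest is the standard argument; compare [7,9]. The Newton matrices over a compact set form a compact set of nonsingular matrices, so $V_k^{-1}$ and $d^k$ are bounded. Suppose that $\Theta(x^k)$ stays above a positive constant. Uniformly in $k$,
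$$\Theta(x^k+td^k)=(1-2t)\Theta(x^k)+o(t).$$
Then $t_k$ is bounded away from zero, and (S.2) forces $\Theta(x^k)\to0$, a contradiction. Thus $\Phi(x^k)\to0$, and $x^k\to x^*$ by continuity of $\Phi^{-1}$.

Convex functions and their compositions are semismooth [2, Section 7.4]. Since $F$ is $C^1$, it follows that
$$\Phi(x^k)-V_k(x^k-x^*)=o(\|x^k-x^*\|).$$
Hence $\|x^k+d^k-x^*\|=o(\|x^k-x^*\|)$. As $\Phi$ is bi-Lipschitz near $x^*$, we obtain $\Theta(x^k+d^k)=o(\Theta(x^k))$. The unit step is therefore eventually accepted. □

**Remark 4.1.** Consider the problem
$$\min\{\tfrac12v^TQv+h^Tv\mid Av\ge b,\ v\ge0\},$$
with $Q$ symmetric positive semidefinite. Its optimality conditions form a monotone LCP with $q=(h,-b)$. For fixed $Q$ and $A$, Theorem 4.1 applies to every solvable instance with $(h,b)$ outside finitely many hyperplanes.

When $Q=0$, the matrix $M$ is skew-symmetric, so there is a nonzero $d\ge0$ with $Md\ge0$ and $d^TMd=0$. By Lemma 2.2(c), $\Phi(td)$ stays bounded as $t\to+\infty$. Thus convergence theorems that require all level sets of $\Theta$ to be bounded do not cover this case.

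## 5. Examples

**Example 5.1** (*One right-hand side does not determine the matrix class*). Consider the LCP with
$$M=\begin{pmatrix}-1&2&-2\\-2&1&0\\2&0&1\end{pmatrix},\qquad q_2+q_3\le0.$$
The matrix $M$ is not $P_0$. The smoothed Jacobian is $D_b(\operatorname{diag}(r)+M)$, where
$$r_i=\frac{1-\operatorname{sign}(x_i)(|x_i|/\nu_i)^{p-1}}{1-\operatorname{sign}(F_i)(|F_i|/\nu_i)^{p-1}}>0,\qquad \nu_i=\|(x_i,F_i,\varepsilon)\|_p.$$
In particular, $r_i\le1$ whenever $F_i\le x_i$. Since $(F_2-x_2)+(F_3-x_3)=q_2+q_3\le0$, we have $\min\{r_2,r_3\}\le1$. Therefore
$$\det(\operatorname{diag}(r)+M)=(1+r_2)(1+r_3)\Big(r_1-1+\frac4{1+r_2}+\frac4{1+r_3}\Big)>0$$
for all $x$, all $\varepsilon>0$ and all $p>1$. So the "only if" part of [3, Lemma 4.1] is false as stated. The last assertion of Theorem 3.2 is a valid replacement for affine maps.

**Example 5.2** (*Three statements that do not carry over*).

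(a) *The minimum map.* The equation $\min\{x,Mx+q\}=c$ says that $x-c$ solves the LCP with right-hand side $q+(M-I)c$. Suppose that $M-I$ is nonsingular and $M$ is not a $P$-matrix. Some right-hand side then has two solutions [1,6], so the minimum map is injective for no $q$. This applies to every skew-symmetric $M$.

(b) *Column sufficiency.* The matrix $M=\begin{pmatrix}0&1\\0&1\end{pmatrix}$ has a row sufficient transpose. Yet for every $q$, the LCP operator $\Phi$ is constant on the ray $x_1\ge0$, $x_2=-q_1$.

(c) *Free variables.* For a free variable, [3] sets $\Phi_i=-F_i$. Let $x_1$ be free, $x_2\ge0$, and $F(x)=(x_2+q_1,\,q_2-x_1)$. This map is monotone, but for every $q$ the operator $\Phi$ is constant on the ray $x_2=0$, $x_1\le q_2$.

**Example 5.3** (*Nesting can destroy the Newton path*). Let $0\le x_1\le1$, $x_2\ge0$, and
$$F(x)=(1-x_2,\ x_1-\tfrac34).$$
These are the optimality conditions for minimizing $x_1$ over $[0,1]$ subject to $x_1\ge3/4$. The problem is monotone and transversal. Put $\gamma(a)=\phi(a,a-1)$, a decreasing function. By Theorem 3.1, $c$ is in the range of $\Phi$ if and only if some $x_1$ satisfies
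$$-x_1<c_1<\gamma(x_1),\qquad c_2>\tfrac34-x_1.\tag{3}$$
Let $\kappa=2+2^{1/p}$. For $s\ge0$,
$$\gamma(\tfrac12-s)=\|(s-\tfrac12,s+\tfrac12)\|_p+2s\ge\kappa s.$$
The difference of the two sides tends to zero as $s\to\infty$, because the gradient of the norm at $(1,1)$ is orthogonal to $(-1,1)$.

Taking $x_1=7/8$ shows that $0\in\Omega$. Taking $x_1=\frac14-m$ shows that $c^m=(\kappa m,m+1)\in\Omega$ for every $m>0$. Now fix $\tau>0$ so large that $\gamma(\frac58-\tau)\le\kappa\tau$, and let $m\ge8\tau$. For the point $(\tau/m)c^m$, the conditions (3) require both
$$x_1<\tfrac58-\tau\qquad\text{and}\qquad x_1>\tfrac34-\tau-\tau/m\ge\tfrac58-\tau.$$
This point is therefore outside $\Omega$. For every $p>1$, the Newton path from $\Phi^{-1}(c^m)$ runs off to infinity before reaching the solution.

The substitution $x_1\mapsto1-x_1$ gives an equivalent problem with $F(x)=(x_2-1,\frac14-x_1)$. Its range is the half-plane $c_1+c_2>-\frac14$, so all its Newton paths reach the solution. The failure is caused solely by which bound is placed inside the nested function.

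## 6. Conclusions

For affine MCPs without free variables, requiring nonsingularity everywhere for almost every $q$ singles out the $P_0$-matrices when $\varepsilon>0$ and the row sufficient matrices when $\varepsilon=0$. Neither class depends on $p$. In the row sufficient case the generalized FB operator is generically a homeomorphism onto an explicit set. For generic feasible LCPs, the convexity of this set takes the place of bounded level sets in the convergence proof of the damped Newton method.

Degenerate data can violate transversality, and our convergence theorem does not cover them. We also leave open whether the damped method always converges on solvable transversal affine monotone problems that mix one-sided and two-sided bounds. Example 5.3 shows that the continuous Newton path can fail for such problems.

## Appendix. The proof of Lemma 3.2

Pass to a subsequence along which, for every $i$, the sequences $a^k=x_i^k$ and $b^k=F_i(x^k)$ have limits $a$ and $b$ in $[-\infty,+\infty]$. We have $g_i(a^k,b^k)\to c_i$. If both limits are finite, put $i\in C$. The remaining cases are as follows.

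*Case 1: $a=+\infty$.* If $i\in I_u\cup I_{lu}$, then $\overline g_i(a^k,b^k)\to-\infty$ by Lemma 2.2(b), which is impossible. So $i\in I_l$. By Lemma 2.2(b), $b$ is finite, and Lemma 2.2(c) gives $b=-c_i$. Bracketing gives $c_i>-\bar s_i$, so $b<\bar s_i$. Put $i\in J$.

*Case 2: $a=-\infty$.* If $i\in I_l\cup I_{lu}$, then $\underline g_i(a^k,b^k)\to+\infty$, which is impossible. So $i\in I_u$. The argument of Case 1, applied to $\phi(u_i-a^k,-b^k)$, gives $b=-c_i>\bar s_i$. Put $i\in J$.

*Case 3: $a$ is finite and $b=+\infty$.* Here $i\notin I_u$, since otherwise $g_i\le-b^k$. For $i\in I_{lu}$, the inner value $\phi(u_i-a^k,-b^k)\ge b^k$ tends to $+\infty$. For both $I_l$ and $I_{lu}$, Lemma 2.2(c) therefore gives $c_i=l_i-a$. Since $c_i>l_i-\bar x_i$, we obtain $a<\bar x_i$. Put $i\in K$.

*Case 4: $a$ is finite and $b=-\infty$.* Here $i\notin I_l$, since otherwise $g_i\ge-b^k$. By Lemma 2.2(c), $\phi(u_i-a^k,-b^k)\to a-u_i$. For $i\in I_u$, this gives
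$$u_i-a=c_i<u_i-\bar x_i.$$
For $i\in I_{lu}$, it gives
$$\phi(a-l_i,a-u_i)=c_i<\phi(\bar x_i-l_i,\bar x_i-u_i).$$
In both cases $a>\bar x_i$, using in the second that $\phi$ is nonincreasing. Put $i\in K$.

Since $\|x^k\|\to\infty$, the set $J$ is nonempty. The products $z_i^kw_i^k$ tend to $-\infty$ on $J\cup K$ and are bounded on $C$. □
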